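\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\begin{document}

\title{On the complexity of approximating minimax regret rules under linear restrictions on the means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policymaker chooses among $K$ treatments after observing binary outcomes in samples of arbitrary fixed sizes. She knows a list of linear restrictions on the mean outcomes. We give a polynomial-time rule whose maximal regret is at most $C_0\lceil\log_2K\rceil^2$ times the minimax regret value, where $C_0$ is a large absolute constant. For every compact convex set of means, two-point priors are least favorable up to the same factor.

We also determine the worst-case cost of higher accuracy. Evaluating a rule that is minimax regret up to an additive error $\epsilon$ is PSPACE-complete when $1/\epsilon$ is written in unary and EXP-complete when $\epsilon$ is written in binary. In particular, no deterministic algorithm does so in time polynomial in the size of the problem and the number of digits of $\epsilon$.
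\end{abstract}

\section{Introduction}

Suppose a policymaker must select a treatment for a population and has data on outcomes under some or all of the candidates. Following Manski (2004), she may look for a rule whose largest expected shortfall from the best treatment is as small as possible. Such a \emph{minimax regret} rule is known in closed form for a few designs, notably equal sample sizes with unrestricted means (Schlag (2006), Stoye (2009), Chen and Guggenberger (2024)). Often, however, she knows something in advance. Response may be monotone in the dose, related programs may have similar effects, or an untested option may be bounded by tested ones. The rule then has to be computed, and Manski (2021) identifies computation as the main obstacle to the use of statistical decision theory.

Guggenberger and Huang (2025, GH from now on) compute such rules by fictitious play. Their method accepts a priori restrictions on the means, and they show that the empirical success rule can be far from optimal once restrictions are present. They also point out that the cost of their method, and of every other method known to them, grows exponentially in the dimension of nature's action space. The reason is that nature's best response is found by searching a grid.\smallskip

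This paper asks whether that growth can be avoided. We use the model of GH, with binary outcomes and fixed sample sizes, and let the vector of means range over a polytope $M$ given by linear inequalities. The answer depends on the accuracy that is demanded.

Our first result, Theorem \ref{approx}, is a polynomial-time algorithm that works for every such $M$ and all sample sizes, including zero. With $K$ treatments to choose from, the maximal regret of its rule is at most $C_0\lceil\log_2K\rceil^2$ times the minimax regret value \emph{of the problem at hand}. The factor depends neither on the restrictions nor on the sample sizes. The algorithm uses no grid and no symmetry, and it reports a valid bound on the maximal regret of its rule. It rests on a structural fact that holds for every compact convex $M$: up to the same factor, nature loses nothing by tossing a fair coin between two mean vectors. Our constant $C_0$ is large, so the theorem describes how the difficulty scales and does not replace GH's method in small problems.

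Our second result, Theorem \ref{hard}, determines the worst-case cost of an additive error $\epsilon$. Approximating the minimax regret value, or evaluating an $\epsilon$-minimax regret rule at a given sample, is PSPACE-complete when $1/\epsilon$ is written in unary. Both tasks are EXP-complete when $\epsilon$ is written in binary. The latter statement gives an exponential lower bound for all deterministic algorithms that relies on no unproven conjecture. These results hold with one observation per treatment and with only two treatments that can ever be best. The hard polytopes are constructed for the purpose, and the required $\epsilon$ shrinks as the dimension grows.

The construction has two further consequences. There are polytopes on which every nearly least favorable prior has exponentially many support points, so that the stopping rule of GH is not met for exponentially many iterations, whatever the updating weights (Proposition \ref{support}). And convexity is essential to Theorem \ref{approx}. If some means are restricted to take one of two values, then with $T$ treatments it is PSPACE-hard to approximate the value even within a factor $2^{\sqrt T}$ (Proposition \ref{nonconvex}).\smallskip

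Among general numerical methods, Chamberlain (2000) uses convex programming, and Aradillas Fern\'andez et al.\ (2025) use multiplicative weights and bound the number of iterations. Both enumerate the strategies of one player, and here both players have exponentially many. Yata (2023) solves the problem with two actions, normal data, and a convex, centrally symmetric parameter space.

Theorem \ref{approx} is closest to work on convex parameter sets in statistics. Two-point bounds are nearly sharp for estimating a linear functional (Donoho and Liu (1991), Juditsky and Nemirovski (2009)) and for testing convex hypotheses (Goldenshluger, Juditsky, and Nemirovski (2015)). From the last paper we take the idea of finding linear test statistics as saddle points. Juditsky and Nemirovski (2020) combine such statistics into a polyhedral estimate. Good estimation does not settle treatment choice, however, because minimax regret can be far smaller than the error of any estimator.\footnote{Let $\mu_1=\zeta$ be known and let $\mu_2\in[0,1]$ be unobserved. Every estimator of $\mu_2$ has maximal error at least $1/2$, while treatment 2 has regret at most $\zeta$.} For sequential problems with convex model classes, Lattimore and Gy\"orgy (2021) and Foster et al.\ (2022) obtain related guarantees by updating weights as fresh observations arrive. Here a treatment may be observed only once. Our passage from two states to many adapts the stability theory of convex functions of Hyers and Ulam (1952).

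As for Theorem \ref{hard}, games with a referee and competing provers are known to capture PSPACE and EXP (Feige and Kilian (1997), Gutoski and Wu (2013)). Rosgen and Watrous (2005) prove hardness of deciding whether the images of two quantum circuits are close. In those problems an arbitrary circuit processes the messages. Here nature only picks a point in a polytope and the data are independent coin tosses. For two given product distributions, the exact total variation distance is \#P-complete (Bhattacharyya et al.\ (2024)), which concerns exact Bayes risk and not its approximation.\smallskip

Section \ref{model} sets up the model. Section \ref{positive} presents the algorithm and Section \ref{negative} the lower bounds. Section \ref{conclusion} concludes. All proofs are collected in the Appendix.

\section{The model and the computational problem}\label{model}

Treatment $t\in\mathbb T:=\{1,\dots,T\}$ has an outcome in $\{0,1\}$ with mean $\mu_t$. The vector $\mu$ is known to lie in a nonempty compact set $M\subset[0,1]^T$. The policymaker observes $N_t\ge0$ outcomes under treatment $t$, all independent, and we put $N=\sum_tN_t$. The sample is summarized by the numbers of successes $w=(n_1,\dots,n_T)$.

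She chooses from a set $A\subset\mathbb T$ of $K\ge2$ \emph{eligible} treatments. The leading case, which is that of GH, has $A=\mathbb T$. Let $\mathbb L$ be the set of probability vectors in $\mathbb R^T$ supported on $A$. A \emph{rule} $\delta$ maps samples to $\mathbb L$. With $G(\mu)=\max_{t\in A}\mu_t$, its regret and the minimax regret value are
\begin{equation}
R(\delta,\mu)=G(\mu)-E_\mu\,\delta(w)'\mu,\qquad V=\min_\delta\max_{\mu\in M}R(\delta,\mu).
\end{equation}
A rule is \emph{$\epsilon$-minimax regret} if its maximal regret is at most $V+\epsilon$. The Bayes regret of a prior $\nu$ on $M$ is
\begin{equation}
\underline R(\nu)=\min_\delta E_\nu R(\delta,\mu)=E\,G(\mu)-E\,G(E[\mu|w])\le V.
\end{equation}
We write $V_2$ for the supremum of $\underline R(\nu)$ over priors that mix uniformly between two points of $M$.\smallskip

\textbf{Definition (instance).} \emph{An instance consists of $A$, the sample sizes written in unary, and a list of linear inequalities with rational coefficients whose solution set is $M$.}\smallskip

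\textbf{Comments.} 1. A status quo with known mean is a treatment with $N_t=0$ whose mean is fixed by $M$. A partially identified treatment has $N_t=0$ and is tied to observed ones by inequalities.

2. Covariates and policy restrictions are covered when the permitted policies are listed. Introduce an ineligible coordinate for each pair of a treatment and a covariate cell. For each policy add an eligible coordinate with $N_t=0$, restricted to equal the appropriate population average. Then $K$ is the number of policies, and regret is measured against the best of them.

\section{A polynomial-time algorithm based on pairs of states}\label{positive}

Throughout this section $M$ is convex and $m=\lceil\log_2K\rceil$.

\subsection{Two-point priors}

For $x\in[0,1]^T$ write $x_{t1}=x_t$ and $x_{t0}=1-x_t$. For $x,y\in M$ and $i,j\in A$ define, with $0/0=0$,
\begin{gather}
\Delta(x,y)=\sum_{t}N_t\sum_{b=0}^1\frac{(x_{tb}-y_{tb})^2}{x_{tb}+y_{tb}},\\
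J_{ij}(x,y)=\frac{x_i+y_j}2-G\Big(\frac{x+y}2\Big),\qquad J(x,y)=\max_{i,j\in A}J_{ij}(x,y).
\end{gather}
The number $\Delta(x,y)\le2N$ measures how well the sample separates $x$ from $y$. The number $J(x,y)$ is the Bayes regret of the uniform prior on $\{x,y\}$ when there are no data. Each $J_{ij}$ is concave.

\begin{lemma}\label{pairs}
If $M$ is convex, then $J(x,y)\le264\,V_2\,(1+\Delta(x,y))$ for all $x,y\in M$.
\end{lemma}

The next lemma passes from pairs of states to all states at once. In our application $D(\mu)$ will measure how badly $\mu$ fits the data.

\begin{lemma}\label{lottery}
Let $M$ be compact and convex, $\alpha\ge0$, and $D:M\to[0,\infty)$ convex and continuous. Suppose that
\begin{equation}\label{jensen}
J(x,y)\le\alpha\,(1+D(x)+D(y))\quad\text{for all }x,y\in M.
\end{equation}
Then there is a $\lambda\in\mathbb L$ with $G(\mu)-\lambda'\mu\le8\alpha\,(m+D(\mu))^2$ for all $\mu\in M$.
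\end{lemma}

\subsection{Algorithm and its guarantee}

For $\phi=(\phi_{tb})\in[-1,1]^{2T}$ define a linear statistic and an affine function of the means by
\begin{equation}
\phi(w)=\sum_t\big(n_t\phi_{t1}+(N_t-n_t)\phi_{t0}\big),\qquad
\Lambda_\phi(\mu)=\sum_tN_t\sum_{b=0}^1\mu_{tb}(\phi_{tb}+\phi_{tb}^2).
\end{equation}
Because $e^a\le1+a+a^2$ for $|a|\le1$,
\begin{equation}\label{mgf}
E_\mu e^{\phi(w)}\le e^{\Lambda_\phi(\mu)}.
\end{equation}
Hence a large value of $\phi(w)-\Lambda_\phi(\mu)$ is evidence against $\mu$. We select one such statistic for each pair of eligible treatments. The criterion is
\begin{equation}
\Gamma_{ij}(\alpha,\phi)=\max_{x,y\in M}\big\{J_{ij}(x,y)+\alpha\,[\Lambda_\phi(x)+\Lambda_{-\phi}(y)]\big\},
\end{equation}
which is convex in $\phi$.

\begin{algorithm}\label{alg}
\textbf{Initialization, before the sample is seen:}

i) Compute $\alpha_0=\max_{x,y\in M}J(x,y)$. Accept $\alpha_0$, with all $\phi^{ij}=0$.

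ii) If $\alpha_0>0$, do the following for each $\alpha=2^{-k}\alpha_0$, $k=1,\dots,\lceil\log_2(1+2N)\rceil$. For all $i,j\in A$ find $\phi^{ij}\in[-1,1]^{2T}$ that minimizes $\Gamma_{ij}(\alpha,\cdot)$ up to an error $\alpha/2$. Accept $\alpha$ if $\Gamma_{ij}(\alpha,\phi^{ij})\le\alpha$ for all $i,j$.

iii) Keep the smallest accepted $\alpha$ and its set $\Phi=\{\pm\phi^{ij}:i,j\in A\}$. Report $\widehat V=672\,m^2\alpha$.

\textbf{Decision, given the sample $w$:}

i) Define $D_w(\mu)=\max\{0,\max_{\phi\in\Phi}[\phi(w)-\Lambda_\phi(\mu)]\}$ and
\[
M_k(w)=\{\mu\in M:m+D_w(\mu)\le2^k\},\qquad k=0,\dots,\lceil\log_2(m+2N)\rceil.
\]

ii) Minimize $\rho$ over $(\lambda,\rho)\in\mathbb L\times\mathbb R$ subject to
\begin{equation}\label{lp}
\mu_i-\lambda'\mu\le4^k\rho\quad\text{for all }k,\ \text{all }i\in A,\text{ and all }\mu\in M_k(w).
\end{equation}
Set $\widehat\delta(w)=\lambda$.
\end{algorithm}

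\begin{theorem}\label{approx}
There is an absolute constant $C_0$ such that, for every nonempty compact convex $M$ and all sample sizes, Algorithm \ref{alg} satisfies
\begin{equation}
V_2\le V\le\max_{\mu\in M}R(\widehat\delta,\mu)\le\widehat V\le C_0\lceil\log_2K\rceil^2\,V_2.
\end{equation}
If $M$ is a polytope given by rational inequalities, then $\widehat V$ and each $\widehat\delta(w)$ can be computed in polynomial time, even with the sample sizes written in binary.
\end{theorem}

\textbf{Comments.} 1. The sets $M_k(w)$ are nested confidence sets. The rule is a version of the ``as-if'' minimax regret decision of Manski (2021), in which less plausible states are discounted. The guarantee comes from fitting the confidence sets to the decision problem through $\Gamma_{ij}$.

2. For a fixed number of eligible treatments the factor is a constant, however many other coordinates carry information. The proof gives $C_0<1.5\times10^6$, and we have not tried to reduce it.

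3. The guarantee extends to outcomes in $[0,1]$, with $n_t$ the sum of the outcomes. Inequality (\ref{mgf}) still holds by convexity of the exponential, and nothing else about the distribution of $w$ is used to bound the regret of $\widehat\delta$.

4. The ratio $V/V_2$ can be of order $\sqrt{\log K}$, so some growth in $K$ is needed. Let $M=[0,1]^T$, $N_t=n$, and $K=T=4^n$. Against a two-point prior only two treatments matter, and Hoeffding's inequality gives $V_2\le n^{-1/2}$. If a randomly placed treatment has mean 1 and all others have mean $1/2$, it is found with probability at most $2^{-n}$. Thus $V\ge1/4$.

\section{The cost of higher accuracy}\label{negative}

We consider two tasks, each given an instance and an $\epsilon>0$. The \emph{value problem} asks for a number within $\epsilon$ of $V$. The \emph{rule problem} is also given a sample $w$. It asks for $\delta(w)$, where $\delta$ is any $\epsilon$-minimax regret rule that is the same for all $w$.

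PSPACE and EXP are the classes of languages decidable in polynomial space and in exponential time. We call a task \emph{hard} for a class if every language in the class can be decided in polynomial time with at most two calls to any solver for the task.

\begin{theorem}\label{hard}
(i) If $1/\epsilon$ is written in unary, the value problem and the rule problem can be solved in polynomial space and are PSPACE-hard.

(ii) If $\epsilon$ is written in binary, both can be solved in exponential time and are EXP-hard. Consequently there is a $c>0$ such that no deterministic algorithm solves either problem in time $O(2^{s^c})$ on inputs of length $s$.

The lower bounds hold for instances with $A=\mathbb T$, $N_t=1$ for all $t$, and $\mu_t\le\min\{\mu_1,\mu_2\}$ for all $t\ge3$ and $\mu\in M$.
\end{theorem}

\textbf{Comments.} 1. Because $V\le1$, the factor in Theorem \ref{approx} cannot be replaced by $1+\epsilon$ at a cost polynomial in $1/\epsilon$, unless P equals PSPACE.

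2. The policymaker needs her rule only at the realized sample. The theorem shows that this does not make her task easier.\smallskip

The lower bounds are proved in two steps. We first encode a game with many rounds in a testing problem with independent binary observations. We then encode that problem, whose parameter set is discrete, in a treatment problem whose parameter set is convex.

\subsection{From games against chance to tests}

A \emph{game against chance} (see Papadimitriou (1985)) has positions $c\in\{0,1\}^r$, each of which records a time in $\{0,\dots,H\}$, with $H\ge1$. Play starts at a position $c_0$ of time 0. Positions of time $H$ are won or lost. Every other position $c$ has two successors $c^0,c^1$ of the next time, and the first bit of $c^a$ is $a$. Depending on $c$, the successor is picked either by the player or by a fair coin. All of this is specified by Boolean circuits. Let $u(c)$ be the smallest probability of losing that the player can achieve from $c$. The following lemma restates known results.

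\begin{lemma}\label{games}
For every language $L$ in EXP there is a polynomial-time map from inputs to games against chance such that $u(c_0)=0$ for inputs in $L$ and $u(c_0)\ge1/2$ for all others. If $L$ is in PSPACE, $H$ can be taken polynomial in the input length.
\end{lemma}

\textbf{Definition (testing problem).} \emph{A testing problem is a satisfiable 3-CNF formula in $n\ge3d+1$ variables, with no variable repeated in a clause. Each satisfying assignment $z$ defines a state $(\theta(z),x(z))\in\{\pm1\}\times[0,1]^d$ by}
\begin{equation}\label{state}
\theta(z)=2z_1-1,\qquad x_j(z)=z_{3j-1}/2+z_{3j}/3+z_{3j+1}/6.
\end{equation}
\emph{A test is a function $f:\{0,1\}^d\to[-1,1]$. Its margin at the state $(\theta,x)$ is $\theta E_xf(X)$, where $X$ has independent Bernoulli coordinates with means $x$.}

\begin{lemma}\label{tests}
From a game against chance one can compute in polynomial time a testing problem and a string $h_0\in\{0,1\}^d$ with the following properties, where $\gamma=1/(24rH+4)$.

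(a) If $u(c_0)=0$, every test with a positive margin at all states has $f(h_0)<0$.

(b) For every $a\in[-1,u(c_0)-1/4]$ there is a test with $f(h_0)=a$ and margin at least $\gamma$ at all states.

(c) Each won position contributes one state of its own. Part (b) remains true if any won positions are declared lost, their states are deleted, and $u(c_0)$ is recomputed.
\end{lemma}

\subsection{From tests to treatment rules}

\begin{lemma}\label{embed}
From a testing problem and a rational $\gamma\in(0,1]$ one can compute in polynomial time an instance of the kind described at the end of Theorem \ref{hard}, with $T\le7n+5$, together with rationals $v$ and $\epsilon\ge c_1\gamma^6/n^5$, where $c_1>0$ is an absolute constant. There is also a polynomial-time map from $(X,F)\in\{0,1\}^d\times\{\pm1\}$ to samples $w(X,F)$. The following hold.

(a) A state can be assigned to each $\mu\in M$ so that, for every test $f$, some rule $\delta$ has $R(\delta,\mu)\le v-3\epsilon$ at every $\mu$ whose assigned state gives $f$ a margin of at least $\gamma$.

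(b) If $\max_{\mu\in M}R(\delta,\mu)\le v+3\epsilon$, then the test $f(X)=\delta_2(w(X,1))-\delta_2(w(X,-1))$ has a positive margin at all states.
\end{lemma}

\textbf{Comment.} In a convex set nature can average assignments, which would destroy the encoding. We make averaging unprofitable. Two rare signals with means proportional to $s$ and $1-s$ can occur together only if $0<s<1$, and the policymaker gains from this. The effect is related to the comparison of sums of Bernoulli variables in Hoeffding (1956).

\subsection{Fictitious play and nonconvex restrictions}

\begin{proposition}\label{support}
There is a constant $c$ such that for every $H\ge2$ there is an instance of length at most $H^c$, with all $N_t=1$, on which every prior with at most $2^{H-1}$ support points has $\underline R(\nu)<V-2H^{-c}$.
\end{proposition}

\textbf{Comment.} Algorithm 1 of GH adds at most one support point to nature's strategy per iteration. It stops when the maximal regret of the current rule on the grid is within a threshold of the Bayes regret of that strategy. Suppose the threshold is at most $H^{-c}$ and the value of the discretized game is at least $V-H^{-c}$. On these instances the algorithm then cannot stop during the first $2^{H-1}$ iterations, for any weights and any initialization.

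\begin{proposition}\label{nonconvex}
Suppose that, besides linear inequalities, $M$ may be described by restrictions of the form $\mu_t\in\{0,\kappa\}$ with $\kappa$ rational. Then it is PSPACE-hard to compute a number $\widehat V$ with $V\le\widehat V\le2^{\sqrt T}V$, even if $A=\mathbb T$ and all $N_t=1$.
\end{proposition}

\section{Conclusion}\label{conclusion}

With binary outcomes, fixed sample sizes, and linear restrictions on the means, minimax regret can be attained within a factor $O(\log^2K)$ in polynomial time. In the worst case an inverse polynomial additive error is PSPACE-complete, and an exponentially small one requires exponential time.

Several questions remain. We do not know whether a constant factor, or a factor $1+\epsilon$ for fixed $\epsilon$, is achievable in polynomial time for all polytopes. The largest possible ratio $V/V_2$ lies between the orders $\sqrt{\log K}$ and $\log^2K$. Algorithm \ref{alg} has not been tried numerically. Finally, our treatment of covariates needs the policies to be listed, which excludes exponentially large policy classes.

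\section{Appendix}

\textbf{Proof of Lemma \ref{pairs}.} Put $x(s)=(1-s)x+sy\in M$. The function $G(x(s))$ is convex and piecewise linear on $[0,1]$. It therefore equals an affine function plus a finite sum $\sum_lc_l(s-u_l)_+$ with $c_l\ge0$ and $u_l\in(0,1)$. Hence
\begin{equation}\label{kinks}
J(x,y)=\tfrac12\sum\nolimits_lc_l\min\{u_l,1-u_l\}.
\end{equation}

For $0\le a<b\le1$ let $P_a,P_b$ be the distributions of $w$ under $x(a),x(b)$. Under the uniform prior on these two points, $E[\mu|w]=x(E[s|w])$. A kink at $u\in(a,b)$ contributes to the Bayes regret its coefficient times
\[
E(s-u)_+-E(E[s|w]-u)_+=\tfrac12\sum\nolimits_w\min\{(u-a)P_a(w),(b-u)P_b(w)\}.
\]
Other kinks contribute zero. The squared Hellinger distance $\sum_w(\sqrt{P_a}-\sqrt{P_b})^2$ is subadditive over independent observations, so it is at most $\Delta(x(a),x(b))$. Its square root bounds the total variation distance. Thus $\Delta(x(a),x(b))\le1/4$ implies $\sum_w\min\{P_a,P_b\}\ge1/2$, and then
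\begin{equation}\label{tent}
\sum\nolimits_lc_l\,(\min\{u_l-a,b-u_l\})_+\le4V_2.
\end{equation}

Write $\Delta=\Delta(x,y)$, $k=\max\{3,\lceil\sqrt{32\Delta}\rceil\}$, and $s_i=i^2/(2k^2)$ for $i=0,\dots,k+1$. Then $s_k=1/2$, $s_{k+1}\le1$, and $k^2\le33(1+\Delta)$. For $1\le i\le k$ take $a=s_{i-1}$ and $b=s_{i+1}$. We have $b-a=2i/k^2$ and $\min\{a+b,2-a-b\}\ge i^2/(2k^2)$. Since $x(a)+x(b)=(2-a-b)x+(a+b)y$, and likewise for the failure probabilities,
\[
\Delta(x(a),x(b))\le\frac{(b-a)^2}{\min\{a+b,2-a-b\}}\,\Delta\le\frac{8\Delta}{k^2}\le\frac14.
\]
So (\ref{tent}) applies to each of the functions $\tau_i(u)=(\min\{u-s_{i-1},s_{i+1}-u\})_+$, $i=1,\dots,k$.

On $[0,s_1]$ we have $\tau_1(u)=u$. On $[s_i,s_{i+1}]$ with $1\le i<k$ we have
\[
\tau_i(u)+\tau_{i+1}(u)\ge s_i-s_{i-1}=\frac{2i-1}{2k^2}\ge\frac{s_{i+1}}{2k}\ge\frac u{2k}.
\]
Hence $u\le2k\sum_i\tau_i(u)$ on $[0,1/2]$. Summing (\ref{tent}) over $i$ gives $\sum_{u_l\le1/2}c_lu_l\le8k^2V_2$. Exchanging $x$ and $y$ gives the same bound for $\sum_{u_l\ge1/2}c_l(1-u_l)$. By (\ref{kinks}), $J(x,y)\le8k^2V_2\le264V_2(1+\Delta)$. $\square$\medskip

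\textbf{Proof of Lemma \ref{lottery}.} Let $\Psi=8\alpha(m+D)^2$, a convex function. Apply the minimax theorem to $\mathbb L$ and the convex hull of the compact set $\{(G(\mu)-\mu_t-\Psi(\mu))_{t\in A}:\mu\in M\}$. It then suffices to show, for every finitely supported $\nu$, that
\begin{equation}\label{gap}
E_\nu G(\mu)-G(E_\nu\mu)\le E_\nu\Psi(\mu).
\end{equation}
Assign each support point to one of its best eligible treatments and replace each group by its conditional mean. This leaves the left side unchanged and does not increase the right side. So we may assume that $\nu$ has at most $K$ support points $x^i$, with weights $p_i$. By continuity we may take the weights to be dyadic rationals less than one. Write $D_i=D(x^i)$.

As in Knuth and Yao (1976), split the weights according to their binary expansions. Write $p_i=\sum_{k\in I_i}2^{-k}$, and for each $k\in I_i$ place a piece of mass $2^{-k}$ at $x^i$. As long as there is more than one piece, the number of pieces of smallest mass is even, because the masses sum to one. Merge two of them into one piece of twice the mass at their midpoint, and repeat. The process ends with a unit mass at $E_\nu\mu$.

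Merging pieces of mass $2^{-k}$ at $x$ and $y$ lowers the mean of $G$ by $2^{1-k}J(x,y)$. By (\ref{jensen}) this is at most
\[
\alpha\,2^{-k}(1+2D(x))+\alpha\,2^{-k}(1+2D(y)).
\]
By convexity, the product of the mass of a piece and its value of $1+2D$ is at most the sum of these products over the original pieces it contains. An original piece of mass $2^{-k}$ takes part in $k$ merges. The left side of (\ref{gap}) is therefore at most
\[
\alpha\sum\nolimits_i(1+2D_i)\sum\nolimits_{k\in I_i}k2^{-k}.
\]
With $k_i=m+1+\lceil D_i\rceil$,
\[
\sum\nolimits_{k\in I_i}k2^{-k}\le p_ik_i+\sum\nolimits_{k>k_i}(k-k_i)2^{-k}=p_ik_i+2^{1-k_i}\le p_i(m+2+D_i)+2^{-D_i}/K.
\]
Using $(1+2D_i)2^{-D_i}\le2$ and $m\ge1$, the left side of (\ref{gap}) is at most
\[
\alpha\sum\nolimits_ip_i\big[(1+2D_i)(m+2+D_i)+2\big]\le8\alpha\sum\nolimits_ip_i(m+D_i)^2.\qquad\square
\]

\textbf{Proof of Theorem \ref{approx}.} \emph{The size of $\alpha$.} Minimizing coordinate by coordinate gives
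\[
\min_{\phi\in[-1,1]^{2T}}[\Lambda_\phi(x)+\Lambda_{-\phi}(y)]=-\Delta(x,y)/4,
\]
attained at $\phi_{tb}=(y_{tb}-x_{tb})/(2(x_{tb}+y_{tb}))$. The expression maximized in $\Gamma_{ij}$ is continuous, concave in $(x,y)$, and convex in $\phi$. For $\alpha\ge1056V_2$, the minimax theorem and Lemma \ref{pairs} give
\[
\min_\phi\Gamma_{ij}(\alpha,\phi)=\max_{x,y\in M}\{J_{ij}(x,y)-\alpha\Delta(x,y)/4\}\le\alpha/4.
\]
So every candidate $\alpha\ge1056V_2$ is accepted. Lemma \ref{pairs} also gives $\alpha_0\le264V_2(1+2N)$, so the smallest candidate is at most $264V_2$. Thus either $\alpha_0\le2112V_2$ or some candidate lies in $[1056V_2,2112V_2]$. In both cases the selected $\alpha$ is at most $2112V_2$. Hence $\widehat V\le C_0m^2V_2$ with $C_0=672\cdot2112$.

\emph{The regret of $\widehat\delta$.} Fix $w$. The function $D_w$ is convex, with values in $[0,2N]$. For $x,y\in M$ and $\phi=\phi^{ij}$, acceptance of $\alpha$ gives
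\begin{align*}
J_{ij}(x,y)&\le\alpha\big(1+[\phi(w)-\Lambda_\phi(x)]+[-\phi(w)-\Lambda_{-\phi}(y)]\big)\\
&\le\alpha(1+D_w(x)+D_w(y)).
\end{align*}
By Lemma \ref{lottery}, (\ref{lp}) is feasible with $\rho=8\alpha$. Every $\mu\in M$ lies in some $M_k(w)$ with $2^k\le2(m+D_w(\mu))$. Therefore
\[
G(\mu)-\widehat\delta(w)'\mu\le32\alpha\,(m+D_w(\mu))^2\quad\text{for all $\mu\in M$ and all $w$.}
\]
By (\ref{mgf}) and Markov's inequality, $P_\mu(D_w(\mu)>a)\le2K^2e^{-a}$ for $a\ge0$. So $D_w(\mu)$ is stochastically smaller than $\ln(2K^2)$ plus a standard exponential variable. Because $\ln(2K^2)\le2.08m$,
\[
E_\mu(m+D_w(\mu))^2\le(3.08m+\sqrt2)^2\le21m^2.
\]
Hence $R(\widehat\delta,\mu)\le672m^2\alpha=\widehat V$.

\emph{Running time.} Let $M$ be a polytope. Then $\alpha_0$ is the largest of the values of $K^2$ linear programs. Each value $\Gamma_{ij}(\alpha,\phi)$, with a subgradient in $\phi$, is obtained from one linear program. The ellipsoid method therefore carries out step ii) of the initialization in polynomial time (Gr\"otschel, Lov\'asz, and Schrijver (1988)). Each $M_k(w)$ is a polytope with a description of polynomial length, and (\ref{lp}) need only be imposed at its vertices. A violated constraint is found by linear programming, so the same method solves (\ref{lp}) exactly in polynomial time. $\square$\medskip

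\textbf{Proof of Lemma \ref{games}.} By Shamir (1992), every language in PSPACE has a public-coin interactive proof with perfect completeness, soundness error at most $1/2$, and a polynomial-time verifier. Goldwasser, Kalai, and Rothblum (2015, Theorem 1) show that a language computed by $O(\log S)$-space uniform circuits of size $S$ and depth $d$ has a public-coin proof with the same completeness and soundness. Their verifier uses space $O(\log S)$ and time polynomial in the input length, $d$, and $\log S$. For a language in EXP, the circuit that computes the tableau of the machine is of this kind, with $S$ and $d$ at most exponential in a polynomial of the input length.

In either case let a position consist of the last move, the verifier's configuration, and a time counter. The player supplies the prover's bits, chance supplies the coins, and acceptance is a win. Moves are ignored when the verifier needs no bit, and play is padded to a common length $H$. $\square$\medskip

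\textbf{Proof of Lemma \ref{tests}.} \emph{Strings.} Let $d=4r$. View a string in $\{0,1\}^d$ as two registers of $r$ cells, each cell having two coordinates. A cell is blank ($00$), holds the bit 0 ($10$), or holds the bit 1 ($01$). Let $[c]$ be the string that holds $c$ in the register given by the parity of its time and is otherwise blank. Put $h_0=[c_0]$.

For each nonterminal $c$ and $a\in\{0,1\}$, join $[c]$ to $[c^a]$ by a path of $2r$ steps. First write $c^a$ into the blank register from left to right, and then erase $c$ from left to right. Each step changes one coordinate. To the string $h$ reached after $k\ge1$ steps we attach the level $l(h)=2r\cdot\mathrm{time}(c)+k$ and the number $u(h)=u(c^a)$. We also put $l([c])=2r\cdot\mathrm{time}(c)$ and $u([c])=u(c)$.

These are well-defined functions of $h$. While writing, the full register shows $c$, and the other holds a prefix whose first cell shows $a$. While erasing, the full register shows $c^a$ and the other holds a suffix. If both are full, the recorded times tell which is which.

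If chance moves at $c$ and $h=[c]$, let $h^0,h^1$ be the first strings on its two paths. Let $h^*$ be $h$ with $11$ in the first cell of the blank register, and put $l(h^*)=l(h)+1$.

\emph{States.} There are three kinds.
\begin{itemize}
\item For each step $h\to h'$, other than a first step from a chance position: $x=(h+h')/2$ and $\theta=(-1)^{l(h)+1}$.
\item For each chance position, with string $h$: $x$ equals $h$ except that both coordinates of the first cell of the blank register equal $1/3$, and $\theta=(-1)^{l(h)+1}$.
\item For each string $h$ that belongs to a won position or is a starred string: $x=h$ and $\theta=(-1)^{l(h)+1}$.
\end{itemize}
All means lie in $\{0,1/3,1/2,1\}$ and can be written as in (\ref{state}). A circuit of polynomial size verifies a state when given its kind and $(c,a,k)$. Adding variables for these data and for the gates yields the formula.

Write $f(h)=(-1)^{l(h)}g(h)$. The margins at the three kinds of states are
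\begin{equation}\label{margins}
\frac{g(h')-g(h)}2,\qquad\frac{2g(h^0)+2g(h^1)+g(h^*)-4g(h)}9,\qquad-g(h).
\end{equation}

(a) Suppose all margins are positive. Then $g<0$ at won positions and at starred strings. We show by backward induction on the level that $g(h)<0$ whenever $u(h)=0$. If $h$ is a chance position, then $u(h^0)=u(h^1)=0$ and the second expression in (\ref{margins}) applies. If $h$ is any other nonterminal string, it has a step to some $h'$ with $u(h')=0$, and the first expression applies. Hence $f(h_0)=g(h_0)<0$.

(b) Put $g(h^*)=-\gamma$ at starred strings and
\[
g(h)=u(h)-\gamma\,(3(2rH-l(h))+1)
\]
at all other strings that have a level. Put $f=0$ elsewhere. Then $|f|\le1$ and $f(h_0)=u(c_0)-1/4$. For states of the first kind, $u(h')\ge u(h)$. At chance positions, $u(h)=(u(h^0)+u(h^1))/2$. So the three margins in (\ref{margins}) are at least $3\gamma/2$, $11\gamma/9$, and $\gamma$. Finally, $g(h_0)$ enters (\ref{margins}) only with negative coefficients, so it can be lowered to $a$.

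(c) The proof of (b) does not use the circuits, so it applies to the modified game. $\square$\medskip

\textbf{Proof of Lemma \ref{embed}.} We first build an auxiliary problem with two actions, ``treat'' and ``do not treat''. Its parameter consists of a treatment effect $\tau\in[-1,1]$ and the means of independent binary signals, each observed once. A rule $\delta$ is a probability of treating, and its regret is $R^0=\tau_+-\tau E\delta$.

\emph{Step 1: the auxiliary problem.} Put
\[
\eta=10^{-5}\gamma/n,\quad\eta_+=4\eta,\quad\eta_-=3\eta,\quad\pi_+=\tfrac19,\quad\pi_-=\tfrac1{13},\quad\beta=\gamma\eta^2/780.
\]
Let $Q$ be the set of $s\in[0,1]^n$ for which the literals ($s_j$ or $1-s_j$) of each clause sum to at least one. Extend (\ref{state}) affinely to $Q$. For a sign $\sigma\in\{+,-\}$ and $s\in Q$ the signals have the following means:
\begin{center}
\begin{tabular}{c|ccccccc}
signal&$S$&$B_j$&$B_j'$&$C_j$&$C_j'$&$F$&$X$\\\hline
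mean&$\pi_\sigma$&$\eta_\sigma s_j$&$\eta_\sigma(1-s_j)$&$15\eta s_j$&$15\eta(1-s_j)$&$\sigma\eta^2\theta(s)$&$x(s)$
\end{tabular}
\end{center}
Here $j=1,\dots,n$, and $F$ is coded as $\pm1$. Let $W=\sum_j(B_j+B_j')$ and
\[
\psi(S,W)=\begin{cases}1&\text{if }S+W\ge2,\\1/2&\text{if }(S,W)=(1,0),\\0&\text{otherwise.}\end{cases}
\]
If $s$ is binary, $W$ is binomial with parameters $n$ and $\eta_\sigma$. Let $b_\sigma$ be the resulting mean of $\psi$. Put $e_+=1-b_+$, $e_-=b_-$, and $v_0=e_+e_-$. Both $e_+$ and $e_-$ are at least $1/26$.

Let $\zeta^+(s)$ be the parameter with $\tau=e_-$ and the above means for $\sigma=+$. Let $\zeta^-(s)$ have $\tau=-e_+$ and the means for $\sigma=-$. The parameter set consists of all
\begin{equation}\label{mix}
p\,\zeta^+(s^+)+(1-p)\,\zeta^-(s^-),\qquad p\in[0,1],\quad s^+,s^-\in Q.
\end{equation}
We append $p$, $y^+=ps^+$, and $y^-=(1-p)s^-$ as unobserved coordinates. The point (\ref{mix}) is an affine function of these, and they are constrained by $y^+\in pQ$ and $y^-\in(1-p)Q$. As in Balas (1998), the parameter set is thus a polytope with an explicit description of polynomial length.

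\emph{Step 2: from a test to a rule.} Say that an \emph{alarm} occurs if $C_j=C_j'=1$ for some $j$. Given a test $f$, let $\delta_f=\psi$ unless $(S,W)=(1,0)$. In that case let $\delta_f=0$ if there is an alarm and $\delta_f=(1+Ff(X))/2$ if not.

Consider first a point $\zeta^\sigma(s)$. Put $u_j=s_j(1-s_j)$ and $U=\sum_ju_j$, and let $a$ be the probability of an alarm. Then
\begin{equation}\label{treat}
E\delta_f=E\psi-\tfrac12\pi_\sigma P(W=0)\,a+\omega\,\sigma\eta^2\theta(s)E_{x(s)}f,
\end{equation}
where $\omega=\frac12\pi_\sigma P(W=0)(1-a)$. We have $P(W=0)\ge1-4n\eta$. Also $a=1-\prod_j(1-225\eta^2u_j)$, which lies between $225\eta^2U(1-n\eta)$ and $225\eta^2U$. In particular $1/30\le\omega\le1/18$.

The probabilities that $B_j+B_j'$ equals $0,1,2$ are $(1-\eta_\sigma,\eta_\sigma,0)+\eta_\sigma^2u_j(1,-2,1)$. Replacing these sums by Bernoulli($\eta_\sigma$) variables one at a time gives
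\[
E\psi-b_\sigma=\eta_\sigma^2\sum\nolimits_ju_j\,E[\psi(S,W_j+2)-2\psi(S,W_j+1)+\psi(S,W_j)].
\]
Here $W_j$, the sum of the other terms at that stage, is independent of $S$ and has mean at most $4n\eta$. The bracket equals $1$, $-1/2$, and $-1$ at $(S,W_j)=(0,0)$, $(1,0)$, and $(0,1)$, and it is zero otherwise. Its expectation therefore lies between $1-\frac32\pi_\sigma-8n\eta$ and $1-\frac32\pi_\sigma$. It follows that the first two terms of (\ref{treat}) are
\begin{align*}
&\ge b_++\eta^2U\big[16(\tfrac56-8n\eta)-\tfrac{225}{18}\big]\ge b_++\tfrac12\eta^2U&&\text{if }\sigma=+,\\
&\le b_-+\eta^2U\big[9\cdot\tfrac{23}{26}-\tfrac{225}{26}(1-5n\eta)\big]\le b_--\tfrac12\eta^2U&&\text{if }\sigma=-.
\end{align*}
So the probability that $\delta_f$ takes the wrong action at $\zeta^\sigma(s)$ is at most
\begin{equation}\label{error}
e_\sigma-\tfrac12\eta^2U-\omega\eta^2\theta(s)E_{x(s)}f.
\end{equation}

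Let $z$ be a binary vector nearest to $s$, so that $\|s-z\|_1\le2U$. If $U\ge1/2$, then (\ref{error}) is at most $\bar e_\sigma:=e_\sigma-\gamma\eta^2/30$ for every $f$. If $U<1/2$, then $z$ satisfies the formula, since the literals of a clause violated by $z$ would sum to at most $\|s-z\|_1<1$ at $s$. Moreover
\[
|\theta(s)E_{x(s)}f-\theta(z)E_{x(z)}f|\le4\|s-z\|_1\le8U,
\]
and $8\omega<1/2$. Hence (\ref{error}) is again at most $\bar e_\sigma$, provided that $f$ has margin at least $\gamma$ at the state of $z$.

Now consider a general point (\ref{mix}). Assign to it the state obtained by rounding $s^+$ if $\tau>0$ and $s^-$ if $\tau<0$. If $\tau=0$, or if the rounded vector violates the formula, assign any state. Suppose that $f$ has margin at least $\gamma$ at the assigned state.

The partial derivatives of $E\delta_f$ with respect to the success probabilities are at most one in absolute value. Those belonging to $X$ are at most $|EF|\le\eta^2$. Along the segment from $\zeta^+(s^+)$ to $\zeta^-(s^-)$, the derivative of $E\delta_f$ with respect to $p$ is therefore bounded in absolute value by
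\[
(\tfrac19-\tfrac1{13})+60n\eta+\eta^2+n\eta^2<0.035<\min\{\bar e_+,\bar e_-\}.
\]
If $\tau>0$, then $\tau\le pe_-$ and the probability of the wrong action is at most $\bar e_++(1-p)\bar e_+$. So
\[
R^0\le p(2-p)\,e_-\bar e_+\le e_-\bar e_+\le v_0-\beta.
\]
The case $\tau<0$ is symmetric, and regret is zero if $\tau=0$. In all cases $R^0\le v_0-\beta$.

\emph{Step 3: from a rule to a test.} Let $\delta$ have maximal regret at most $v_0-\beta/2$. Write $\delta(X,F)$ for its value when $S=1$ and all $B$ and $C$ signals are zero, and put $f(X)=\delta(X,1)-\delta(X,-1)$.

Fix a satisfying assignment $z$, and let $\theta=\theta(z)$. Let $P_\sigma$ be the distribution of the signals at $\zeta^\sigma(z)$. Give these two points prior probabilities $p_+$ and $p_-$ such that $q_+=p_+e_-$ and $q_-=p_-e_+$ satisfy
\[
q_+\pi_+(1-\eta_+)^n=q_-\pi_-(1-\eta_-)^n=:q.
\]
Then $0<q\le1/9$. The rule $\psi$ has regret $v_0$ at both points. Comparing the average regrets of $\delta$ and $\psi$ gives
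\begin{equation}\label{compare}
\sum_{\text{samples}}(\psi-\delta)(q_+P_+-q_-P_-)\le-\beta/2.
\end{equation}
On the common support of $P_+$ and $P_-$,
\[
\frac{q_+P_+}{q_-P_-}=\Big(\frac32\Big)^{S-1}\Big(\frac43\cdot\frac{1-3\eta}{1-4\eta}\Big)^W\,\frac{1+\eta^2\theta F}{1-\eta^2\theta F}.
\]
This ratio exceeds one if $S+W\ge2$, and it is below one if $S=0$ and $W\le1$. So all terms of (\ref{compare}) with $(S,W)\ne(1,0)$ are nonnegative.

If $(S,W)=(1,0)$, then $q_+P_+-q_-P_-=q\eta^2\theta F\,P(X,C,C')$, where the last factor does not depend on $\sigma$. Those terms in which some $C$ signal equals one sum to at least $-15qn\eta^3\ge-\beta/4$. The remaining terms sum to $-q\eta^2(1-15\eta)^n\,\theta E_{x(z)}f$. By (\ref{compare}), $\theta E_{x(z)}f>0$.

\emph{Step 4: the treatment problem.} There are $d+4n+2$ signals and $2n+1$ appended coordinates. Let $T=d+6n+5$ and $\kappa=\beta/(32T)$. Put $\mu_1=1-\kappa$ and $\mu_2=1-\kappa+\kappa\tau$. Each signal becomes a treatment whose mean is $1-2\kappa$ times its success probability. Each appended coordinate becomes a treatment whose mean is $\kappa$ times that coordinate. This defines a polytope $M$, on which $\mu_t\le1-2\kappa\le\min\{\mu_1,\mu_2\}$ for $t\ge3$. Let all $N_t=1$.

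Identify a vector of signals with the sample that has successes for treatments 1 and 2, those signals in their places, and failures elsewhere. Let $w(X,F)$ be the sample corresponding to $S=1$, zero $B$ and $C$ signals, and $(X,F)$. Under this identification, the distribution of the sample is within total variation distance $2\kappa T$ of the distribution of the signals.

An auxiliary rule defines a rule that reads only the signal coordinates and chooses between treatments 1 and 2. For that rule $R\le\kappa(R^0+2\kappa T)$. Conversely, a rule $\delta$ defines the auxiliary rule $\delta_2$. Since no treatment $t\ge3$ is better than treatment 1, we have $R\ge\kappa(R^0-2\kappa T)$.

Here $2\kappa T=\beta/16$. Put $\epsilon=\kappa\beta/16$ and $v=\kappa v_0-12\epsilon$. Step 2 gives $R\le\kappa v_0-15\epsilon=v-3\epsilon$, which is (a). If $R\le v+3\epsilon$ on $M$, then $R^0\le v_0-\beta/2$ everywhere, and Step 3 gives (b). $\square$\medskip

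\textbf{Proof of Theorem \ref{hard}.} \emph{Hardness of the value problem.} Let $L$ be in PSPACE or EXP. Apply Lemmas \ref{games} and \ref{tests} to an input, and add the state $(1,h_0)$. Call the result the \emph{one-sided} testing problem. If the input is not in $L$, Lemma \ref{tests}(b) with $a=1/4$ gives a test with margin at least $\gamma$ at all states. If it is in $L$, Lemma \ref{tests}(a) shows that no test has a positive margin at all states. By Lemma \ref{embed}, $V\le v-3\epsilon$ in the first case and $V>v+3\epsilon$ in the second. So one call to the value problem decides the input. The number $\epsilon$ has polynomially many digits. If $L$ is in PSPACE, then $H$, $1/\gamma$, and $1/\epsilon$ are polynomially bounded.

\emph{Hardness of the rule problem.} Both classes are closed under complement. Apply Lemmas \ref{games} and \ref{tests} to $L$ and to its complement, using disjoint blocks of coordinates, and let $\gamma$ be the smaller of the two constants. In the states of each problem, fix the other block at its string $h_0$. Reverse the signs $\theta$ in the second problem, and take the union of the two sets of states. The supports of the two families share only the string $\bar h$ that has $h_0$ in both blocks.

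One of the two games has $u(c_0)\ge1/2$. Use Lemma \ref{tests}(b) with $a=1/4$ for that game and $a=-1/4$ for the other, and negate the test of the second problem. The two tests agree at $\bar h$. Together they form a test with margin at least $\gamma$ at all states, so $V\le v-3\epsilon$ by Lemma \ref{embed}(a). By Lemma \ref{embed}(b), every $\epsilon$-minimax regret rule yields a test $f$ with a positive margin at all states. By Lemma \ref{tests}(a), $f(\bar h)<0$ if the input is in $L$ and $f(\bar h)>0$ if it is not. Evaluating the rule at $w(\bar h,1)$ and $w(\bar h,-1)$ thus decides the input.

\emph{The time bound.} By Hartmanis and Stearns (1965), some language in EXP cannot be decided in time $O(2^k)$ on inputs of length $k$. Our reductions for this language produce inputs of length $O(k^a)$ for some $a$. Any $c<1/a$ has the stated property.

\emph{Upper bounds.} Assume $\epsilon\le1$. For every rule, $|R(\delta,\mu)-R(\delta,\mu')|\le(N+2)\|\mu-\mu'\|_\infty$. Let $q=\lceil8(N+2)/\epsilon\rceil$. Let $M^q$ be the set of points of $\{0,1/q,\dots,1\}^T$ within distance $1/q$ of $M$ in the supremum norm. Membership is decided by linear programming. The maximal regrets of any rule on $M$ and on $M^q$ differ by at most $\epsilon/8$. So it suffices to find a rule that is $\epsilon/2$-minimax regret on $M^q$, and its maximal regret there. This can be done by a linear program of exponential size, which proves the upper bound in (ii).

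For (i) we run multiplicative weights (Freund and Schapire (1999)) without storing the iterates. Let $\xi=1/\lceil4/\epsilon\rceil$, and let $V^q$ be the value on $M^q$. Put $W^k(\mu)=\prod_{i<k}(1+\xi R(\delta^i,\mu))$. Let $\delta^k$ be the nonrandomized Bayes rule for the prior proportional to $W^k$, with ties broken by index. Then $\sum_\mu W^{k+1}\le(1+\xi V^q)\sum_\mu W^k$, while $\ln W^{k+1}(\mu)\ge\xi\sum_{i\le k}R(\delta^i,\mu)-k\xi^2$. For $k\ge\xi^{-2}T\ln(q+1)$, the average of $\delta^1,\dots,\delta^k$ therefore has maximal regret at most $V^q+2\xi$. This number of iterations is polynomial.

Each $\delta^k(w)$ is computed by summing over the grid, calling $R(\delta^i,\mu)$ for $i<k$ as needed. Each $R(\delta^i,\mu)$ is computed by summing over samples, calling $\delta^i(w)$ as needed. The recursion has polynomial depth. All regrets have the denominator $q^{N+1}$, so each level stores only counters and sums of polynomial length. $\square$\medskip

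\textbf{Proof of Proposition \ref{support}.} Take the game in which chance moves $H$ times, the position records all tosses, and every terminal position is won. Apply Lemma \ref{embed} to its one-sided testing problem. The length of the instance and $1/\epsilon$ are polynomial in $H$. Since $u(c_0)=0$, we have $V>v+3\epsilon$.

Let $\nu$ have at most $2^{H-1}$ support points, and consider the states assigned to them by Lemma \ref{embed}(a). Declare lost every terminal position whose state is not among these. In the modified game $u(c_0)\ge1/2$. Lemma \ref{tests}(c) with $a=1/4$ gives a test with margin at least $\gamma$ at all the assigned states. By Lemma \ref{embed}(a), $\underline R(\nu)\le v-3\epsilon<V-6\epsilon$. $\square$\medskip

\textbf{Proof of Proposition \ref{nonconvex}.} Take the one-sided testing problem for a language $L$ in PSPACE and an input, and let $k=\lceil100n/\gamma^4\rceil$. Define an auxiliary problem in which nature picks $k$ satisfying assignments $z^1,\dots,z^k$ with a common sign $\theta$. Let $\tau=\theta$. The signals are independent vectors $X^1,\dots,X^k$ with means $x(z^1),\dots,x(z^k)$, and the $z^i$ are appended as coordinates. Convert this into a treatment problem as in Step 4 of the proof of Lemma \ref{embed}, now with $T=2+k(d+n)\le2kn$ and $\kappa=2^{-T-5}/T$. The set $M$ is described by linear inequalities and by restrictions $\mu_t\in\{0,\kappa\}$ on the appended coordinates. The number $V/\kappa$ is within $2^{-T-4}$ of the value of the auxiliary problem.

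If the input is not in $L$, some test has margin at least $\gamma$ at all states. Treat if and only if $\sum_if(X^i)>0$. By Hoeffding's inequality, regret is at most $e^{-k\gamma^2/2}\le e^{-3\sqrt T}$. Hence $V/\kappa\le2^{-\sqrt T-3}$.

If the input is in $L$, no test has a positive margin at all states. By the minimax theorem, there is a distribution on states under which every test has average margin at most zero. Replacing $f$ by $-f$ shows that the average is exactly zero. So under this distribution $\theta$ is uniform and independent of $X$. Let nature draw $\theta$ and then $k$ states independently from the conditional distribution given $\theta$. The signals are independent of $\tau$, and every rule has average regret $1/2$. Hence $V/\kappa>1/4$.

The two cases differ by a factor greater than $2^{\sqrt T}$, so $\widehat V$ decides the input. $\square$\bigskip

{\Large References}

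\begin{description}
\item Aradillas Fern\'andez, A., J. Blanchet, J.L. Montiel Olea, C. Qiu, J. Stoye, and L. Tan (2025), ``Epsilon-Minimax Solutions of Statistical Decision Problems,'' arXiv:2509.08107.

\item Balas, E. (1998), ``Disjunctive Programming: Properties of the Convex Hull of Feasible Points,'' \emph{Discrete Applied Mathematics}, 89, 3--44.

\item Bhattacharyya, A., S. Gayen, K.S. Meel, D. Myrisiotis, A. Pavan, and N.V. Vinodchandran (2024), ``Total Variation Distance for Product Distributions is \#P-Complete,'' arXiv:2405.08255.

\item Chamberlain, G. (2000), ``Econometric Applications of Maxmin Expected Utility,'' \emph{Journal of Applied Econometrics}, 15, 625--644.

\item Chen, H. and P. Guggenberger (2024), ``A Note on Minimax Regret Rules with Multiple Treatments in Finite Samples,'' \emph{Econometric Theory}.

\item Donoho, D. and R. Liu (1991), ``Geometrizing Rates of Convergence, II,'' \emph{Annals of Statistics}, 19, 633--667.

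\item Feige, U. and J. Kilian (1997), ``Making Games Short,'' \emph{ACM Symposium on Theory of Computing}, 506--516.

\item Foster, D., A. Rakhlin, A. Sekhari, and K. Sridharan (2022), ``On the Complexity of Adversarial Decision Making,'' \emph{Advances in Neural Information Processing Systems}, 35.

\item Freund, Y. and R. Schapire (1999), ``Adaptive Game Playing Using Multiplicative Weights,'' \emph{Games and Economic Behavior}, 29, 79--103.

\item Goldenshluger, A., A. Juditsky, and A. Nemirovski (2015), ``Hypothesis Testing by Convex Optimization,'' \emph{Electronic Journal of Statistics}, 9, 1645--1712.

\item Goldwasser, S., Y.T. Kalai, and G. Rothblum (2015), ``Delegating Computation: Interactive Proofs for Muggles,'' \emph{Journal of the ACM}, 62(4), Article 27.

\item Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988), Geometric Algorithms and Combinatorial Optimization, Berlin: Springer.

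\item Guggenberger, P. and J. Huang (2025), ``On the Numerical Approximation of Minimax Regret Rules via Fictitious Play,'' arXiv:2503.10932.

\item Gutoski, G. and X. Wu (2013), ``Parallel Approximation of Min-Max Problems,'' \emph{Computational Complexity}, 22, 385--428.

\item Hartmanis, J. and R. Stearns (1965), ``On the Computational Complexity of Algorithms,'' \emph{Transactions of the American Mathematical Society}, 117, 285--306.

\item Hoeffding, W. (1956), ``On the Distribution of the Number of Successes in Independent Trials,'' \emph{Annals of Mathematical Statistics}, 27, 713--721.

\item Hyers, D. and S. Ulam (1952), ``Approximately Convex Functions,'' \emph{Proceedings of the American Mathematical Society}, 3, 821--828.

\item Juditsky, A. and A. Nemirovski (2009), ``Nonparametric Estimation by Convex Programming,'' \emph{Annals of Statistics}, 37, 2278--2300.

\item \_\_\_\_\_\_ (2020), ``On Polyhedral Estimation of Signals via Indirect Observations,'' \emph{Electronic Journal of Statistics}, 14, 458--502.

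\item Knuth, D. and A. Yao (1976), ``The Complexity of Nonuniform Random Number Generation,'' in J. Traub (ed.), Algorithms and Complexity, New York: Academic Press, 357--428.

\item Lattimore, T. and A. Gy\"orgy (2021), ``Mirror Descent and the Information Ratio,'' \emph{Conference on Learning Theory}.

\item Manski, C. (2004), ``Statistical Treatment Rules for Heterogeneous Populations,'' \emph{Econometrica}, 72, 1221--1246.

\item \_\_\_\_\_\_ (2021), ``Econometrics for Decision Making: Building Foundations Sketched by Haavelmo and Wald,'' \emph{Econometrica}, 89, 2827--2853.

\item Papadimitriou, C. (1985), ``Games Against Nature,'' \emph{Journal of Computer and System Sciences}, 31, 288--301.

\item Rosgen, B. and J. Watrous (2005), ``On the Hardness of Distinguishing Mixed-State Quantum Computations,'' \emph{IEEE Conference on Computational Complexity}, 344--354.

\item Schlag, K. (2006), ``ELEVEN - Tests Needed for a Recommendation,'' EUI working paper ECO 2006/2.

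\item Shamir, A. (1992), ``IP = PSPACE,'' \emph{Journal of the ACM}, 39, 869--877.

\item Stoye, J. (2009), ``Minimax Regret Treatment Choice with Finite Samples,'' \emph{Journal of Econometrics}, 151, 70--81.

\item Yata, K. (2023), ``Optimal Decision Rules Under Partial Identification,'' arXiv:2111.04926.
\end{description}

\end{document}
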